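# The threshold of partial Newscast EM

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial Newscast EM learns a Gaussian mixture over a network of $n$ nodes by running a few gossip cycles between E-steps and correcting the unfinished averages. We determine how many cycles it needs. There is a sharp threshold at $2\log\log n/\log(2\sqrt e)$ cycles per E-step. Above it, from any start in the basin of the true mixture, all nodes converge exponentially fast to the centralized EM solution with high probability. Below it, for every two-component mixture in which neither covariance dominates the other, errors keep recurring for $\exp(n^c)$ iterations. The cause is feedback at rare outlying nodes that happen to be seldom contacted. If each node runs its E-step on the estimate of a random peer, a constant number of cycles suffices.

## 1 Introduction

When data are spread over a large network, the cost of fitting a model is largely the cost of communication. Gossip protocols compute averages in such networks without coordination, by letting random pairs of nodes combine their values [1, 2]. Kowalczyk and Vlassis [3] used one of them, Newscast, for the M-step of the EM algorithm [4] for Gaussian mixtures. Their analysis prescribes on the order of $\log n$ cycles in every M-step.

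They also described a 'partial' version, in which a node interrupts the averaging after $\tau$ cycles, runs an E-step, and adds the resulting change to its estimate. In their experiments this was usually five to ten times faster, but it sometimes failed to converge. They gave no analysis of it.

In this paper we ask how small $\tau$ can be. The answer is

$$\tau^*=\frac{2\log\log n}{\log(2\sqrt e)}\approx1.68\log\log n .$$

With $(1+\varepsilon)\tau^*$ cycles the algorithm converges at a rate independent of $n$, for any number of components (Theorem 1). With $(1-\varepsilon)\tau^*$ cycles it fails already for two components (Theorem 3). Both results concern the nonlinear algorithm itself.

The constant can be explained informally. A node whose data point lies far out on the boundary between two components amplifies its own error by about $\log^2n$ in each E-step. It typically retains a fraction $4^{-\tau}$ of that error through the M-step, which suggests a threshold of $1.44\log\log n$. However, the *expected* retained fraction is about $(2\sqrt e)^{-\tau}$, because some nodes are contacted less often than others. Gossip carries the errors of these nodes to further nodes of the same kind, and so the expectation decides.

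The correction step is related to incremental EM [5], and it is the device now known as dynamic average consensus or tracking [6, 7]. The closest guarantees for distributed EM that we know use damping on a fixed graph. Andrade et al. [8] prove local linear convergence for a suitable step size. Li et al. [9] bound the error for Gaussian mixtures up to a residual that depends on the damping. In convex optimization, Ye et al. [10] show that tracking works with a number of consensus rounds logarithmic in the largest local smoothness constant. These are all sufficient conditions, and a squared-error argument of the last kind gives $2\tau^*$ in our setting (Theorem 2). We know of no earlier sharp threshold, or necessary condition, for partial Newscast EM. Our upper bound uses moments just above the first, as is customary for multiplicative cascades [11]. The mechanism of our lower bound resembles the survival of an infection on the rare hubs of a random graph [12].

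## 2 Gaussian mixtures and the EM map

Node $i$ holds a point $x_i\in\mathbb R^d$. The points are independent samples from a fixed mixture of $k$ distinct Gaussians $p(x|s)$ with weights $\pi_s>0$ and covariances $\Sigma_s\succ0$. Logarithms are natural and $n$ is large. The letters $c,C$ denote positive constants that do not depend on $n$, $\tau$ or the iteration.

Let $\phi(x)$ list the monomials in $x$ of degree at most two, including $1$. Put $\phi_i=\phi(x_i)$ and $L_i=|\phi_i|^2\ge1$. We use natural parameters, $\pi_sp(x|s)=e^{\langle\theta_s,\phi(x)\rangle}$, and define

$$A(\theta)=\sum_s\int e^{\langle\theta_s,\phi(x)\rangle}dx,\qquad B_i(\theta)=\log\sum_se^{\langle\theta_s,\phi_i\rangle},\qquad B=\frac1n\sum_iB_i .$$

These functions are convex. When the weights sum to one, $\mathcal L=B-A$ is the average log-likelihood minus one. The E-step computes $\nabla B_i(\theta)=(q_i(s)\phi_i)_s$, where $q_i(s)$ are the responsibilities. The M-step averages these vectors to a vector $y$ and solves $\nabla A(\theta)=y$.

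An unfinished average need not describe a valid mixture, so we bound the parameters. Fix any compact convex subset $\Theta$ of the domain of $A$ with the true parameter $\theta^\circ$ in its interior, and set

$$\theta(y)=\arg\max_{\theta\in\Theta}\,[\langle\theta,y\rangle-A(\theta)],\qquad F_i(y)=\nabla B_i(\theta(y)),\qquad M=\frac1n\sum_iF_i .$$

Centralized EM iterates $M$. Near $y^\circ=\nabla A(\theta^\circ)$ the constraint is inactive and $\theta(\cdot)=(\nabla A)^{-1}$. We write $M^\circ$ for the population version of $M$, which has $y^\circ$ as a fixed point.

On $\Theta$ the function $A$ is $\mu$-strongly convex for some $\mu>0$. Let $\delta=y-y'$, and let $\Delta\theta,\Delta F_i$ be the corresponding differences. Then $\langle\delta,\Delta\theta\rangle\ge\mu|\Delta\theta|^2$, and $0\preceq\nabla^2B_i\preceq L_iI$ gives

$$|\Delta F_i|\le L_i|\Delta\theta|\le L_i|\delta|/\mu . \tag{1}$$

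Since $\langle\Delta F_i,\Delta\theta\rangle\ge0$, we also have $\mu|\Delta\theta|\le|\delta+\Delta F_i|$, and hence

$$|\delta|\le(1+L_i/\mu)\,|\delta+\Delta F_i| . \tag{2}$$

Throughout, $\varepsilon\in(0,1/10)$ is fixed and $R=(\log n)^{1/2-\varepsilon/8}$.

**Lemma 1.** *With probability $1-o(1)$ the sample has the following properties.*

*(a) $\max_iL_i\le C\log^2n$ and $\frac1n\sum_iL_i^4\le C$.*

*(b) $\sup|M-M^\circ|=o(1)$. In a fixed norm $|\cdot|_\circ$, both maps are $\gamma$-Lipschitz on a fixed ball $U$ around $y^\circ$, with fixed $\gamma<1$. The map $M$ has a fixed point $y^*=y^\circ+o(1)$.*

*(c) Every ball of radius $1/\log n$ within distance $2R$ of the origin contains $n^{1-o(1)}$ data points. The unit balls centered at $(\pm2,0,\dots,0)$ contain at least $cn$ points each.*

*Proof.* Part (a) follows from Gaussian tail bounds and the law of large numbers. The small balls in (c) have mass $n^{-o(1)}$, so (c) follows from Chernoff's bound and a union bound over a polylogarithmic grid of smaller balls.

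Part (b) is the missing information principle [4]. Let $B^\circ=E[B_1]$. At $\theta^\circ$, direct calculation gives $\nabla^2A-\nabla^2B^\circ=E[\nabla B_1\nabla B_1^\top]$. This matrix is positive definite. Otherwise $\sum_sP_s(x)p(x|s)\equiv0$ for polynomials $P_s$ not all zero, whereas along a generic ray one nonzero term dominates. Hence $DM^\circ(y^\circ)=\nabla^2B^\circ(\nabla^2A)^{-1}$ is a strict contraction for $|y|_\circ^2=\langle y,\nabla^2A(\theta^\circ)^{-1}y\rangle$. Continuity and the uniform law of large numbers for $\nabla B$ and $\nabla^2B$ on $\Theta$ give (b). $\square$

From now on we fix such a sample, so that probabilities refer to the protocol.

## 3 Newscast averaging and its paths

In one cycle of uniform Newscast every node takes one turn, in a fresh uniformly random order. On its turn a node contacts a uniform element of $\{1,\dots,n\}$, and the two replace their values by their average. We call a contact between different nodes an *exchange*. Then $\tau$ cycles multiply the vector of values by a random doubly stochastic matrix $W$. Let $\Pi$ be the matrix of exact averaging, and put $\|v\|_p^p=\frac1n\sum_i|v_i|^p$.

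A *path* is the trajectory of a token that may stay or cross whenever its node takes part in an exchange. A path with $h$ exchanges has weight $2^{-h}$, which is its probability if the token tosses fair coins. The entry $W_{ij}$ is the total weight of the paths from $j$ to $i$.

The *cone* of a node is the growing set of nodes reached by its paths. A *collision* is a contact with both ends already in the cone. If there is no collision, each reachable node and time is reached by exactly one path. The law of the protocol is invariant under time reversal, so all statements about cones also hold for backward cones.

**Lemma 2.** *(a) For an absolute constant $K$, the size $N$ of a cone after $H$ cycles satisfies $E\,e^{N/K^H}\le e$. The probability that $N>N_0$ or a collision occurs is at most $e^{1-N_0/K^H}+HN_0^2/n$.*

*(b) $E\,W=\lambda_n^\tau I+(1-\lambda_n^\tau)\Pi$, where $\lambda_n\to\lambda=1/(2\sqrt e)$.*

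*(c) $E\|(W-\Pi)v\|_2^2\le e^{-\tau/2}\|v\|_2^2$.*

*Proof.* (a) Consider a cycle that starts with cone $S$, and fix the order of the turns. From each node of $S$ reveal its partner, then the partner's partner if the partner's turn comes later, and so on. Stop also at a node whose partner is already known. Making $j$ revelations in one chain requires $j-1$ fresh draws with increasing turns, which has probability at most $1/(j-1)!$. So the set $S'\supseteq S$ of nodes met satisfies $E\,e^{\sigma|S'|}\le e^{C\sigma|S|}$ for $0\le\sigma\le1$.

Any other node enters the cone only by contacting a member, and then it has no turn left. So the cone is dominated by a process that starts at $|S'|$ and, at each of $n$ steps, grows by one with probability at most its size divided by $n$. Its sizes satisfy $E\,e^{\sigma N_{j+1}}\le E\,e^{\sigma(1+2/n)N_j}$ for $\sigma\le1$. Hence, for a large $K$ and $\sigma\le1/K$, the size $N'$ at the end of the cycle has $E\,e^{\sigma N'}\le e^{K\sigma|S|}$. Iterating gives the first claim. While the cone has at most $N_0$ members, they take at most $N_0$ turns per cycle, and each turn is a collision with probability at most $N_0/n$. This and Markov's inequality give the second claim.

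(b) In one cycle a fair token never moves with probability $(\frac12+\frac1{2n})(1-\frac1{2n})^{n-1}\to\lambda$. Leaving and returning requires a collision, which has probability $o(1)$ by (a). Symmetry and the independence of cycles give the formula.

(c) As in [3], a contact between $i$ and $j$ lowers $\Phi=\sum_i|v_i-\bar v|^2$ by $|v_i-v_j|^2/2$. The mean of this over $j$ is at least $\Phi/(2n)$. $\square$

The constant $1/(2\sqrt e)$ is known as the variance reduction factor of Newscast [2, 3]. Here it enters as the expected weight that a node keeps on its own value. The next lemma shows that this weight is the only quantity that has to compete with $\max_iL_i$. Write $Lv=(L_iv_i)_i$.

**Lemma 3.** *Let $1<p\le2$ and $b\ge1$. Then $E\|L(W-\Pi)v\|_p^p\le\kappa\|v\|_p^p$ for all $v$, where*

$$\kappa=C\left[(\log n)^{2p}\lambda_n^\tau+b^{-1}+b^2e^{-(p-1)\tau/2}\right]. \tag{3}$$

*Proof.* Since $\|v-\Pi v\|_p\le2\|v\|_p$, we may assume $\Pi v=0$. By Jensen's inequality and Lemma 2(b),

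$$E|(Wv)_i|^p\le\lambda_n^\tau|v_i|^p+\|v\|_p^p .$$

Multiply by $L_i^p/n$ and sum over the nodes with $L_i>b$. By Lemma 1(a) this gives the first two terms.

The remaining nodes contribute at most $b^2E\|(W-\Pi)v\|_p^p$. The linear map from $v$ to the random vector $(W-\Pi)v$ has norm at most $2$ for the exponent $1$, and at most $e^{-\tau/4}$ for the exponent $2$. Riesz–Thorin interpolation, applied to each coordinate, gives the third term. $\square$

## 4 The partial Newscast EM algorithm

In our coordinates the weighted averages of [3] become plain averages, and the corrections (13)–(15) of that paper become step 3 below. The first M-step is run to convergence and is treated as exact.

---

**Partial Newscast EM** (for node $i$)

---

1. **Initialization.** Choose responsibilities $q_i(s)$ and put $g_i^{-1}=(q_i(s)\phi_i)_s$. Set $y_i^0=y^0=\frac1n\sum_jg_j^{-1}$. Repeat steps 2–4 for $t=0,1,\dots$
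2. **E-step.** Compute $g_i^t=F_i(y_i^t)$.
3. **Correction.** Put $u_i^t=g_i^t-g_i^{t-1}$ and $v_i^t=y_i^t+u_i^t$.
4. **M-step.** Run $\tau$ cycles on $v^t$, which gives $y^{t+1}=W_tv^t$.

---

Bars denote network averages. By induction $\bar y^{t+1}=\bar v^t=\bar g^t$. Put

$$e_i^t=y_i^t-\bar y^t,\qquad a_t=\|Le^t\|_p,\qquad D_t=|\theta(\bar y^t)-\theta(\bar y^{t-1})|,$$

with $a_{-1}=0$ and $D_0=1$. By (1), $|u_i^t|\le CL_i(|e_i^t|+|e_i^{t-1}|+D_t)$ for $t\ge1$, and $\|u^0\|_p\le C$. Since $e^{t+1}=(W_t-\Pi)(e^t+u^t)$, Lemma 3 and (1) yield

$$E[a_{t+1}^p\mid\text{past}]\le C\kappa\,(a_t^p+a_{t-1}^p+D_t^p),\qquad|\bar y^{t+1}-M(\bar y^t)|\le Ca_t . \tag{4}$$

**Theorem 1.** *Let $\tau\ge(1+\varepsilon)\tau^*$, and let $y^0$ lie in a fixed compact subset of the basin of attraction of $y^\circ$ under $M^\circ$. There is $\gamma_0<1$, independent of $n$, such that with probability $1-o(1)$*

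$$\max_i|y_i^t-y^*|\le n\gamma_0^t\quad\text{for all }t\ge0 .$$

*Proof.* Take $p=1+\varepsilon/2$. The first term in (3) is at most $(\log n)^{-\varepsilon+o(1)}$, so $\kappa\to0$ if $b\to\infty$ slowly. As $D_t$ is bounded, (4) gives $\sup_tE\,a_t^p\le C\kappa$.

By compactness, a fixed number $T\ge1$ of iterations of $M^\circ$ takes every permitted start into the ball concentric with $U$ of half its radius. By (4) and Lemma 1(b), $\bar y^T\in U$ with probability $1-o(1)$.

Let $S$ be the first $t\ge T$ with $\bar y^t\notin U$, and define

$$\hat a_t=E[a_t^p;\,t\le S],\qquad\hat d_t=E[|\bar y^t-y^*|_\circ^p;\,t\le S].$$

For $t\ge T$, (4) and convexity of the $p$-th power give

$$\hat d_{t+1}\le\gamma\hat d_t+C\hat a_t,\qquad\hat a_{t+1}\le C\kappa(\hat a_t+\hat a_{t-1}+\hat d_t+\hat d_{t-1}).$$

Fix $\gamma_1\in(\gamma,1)$. For small $\kappa$, induction gives $\hat d_t\le C\gamma_1^t$ and $\hat a_t\le\sqrt\kappa\,\gamma_1^t$. Leaving $U$ at time $t+1$ requires $a_t\ge c$. Therefore $P[S<\infty]\le o(1)+C\sum_t\hat a_t=o(1)$.

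Finally, $\max_i|y_i^t-y^*|\le|\bar y^t-y^*|+n^{1/p}a_t$. Choose $\gamma_0<1$ with $\gamma_0^p>\gamma_1$. By Markov's inequality the claimed bound fails at some $t\le S$ with probability at most $Cn^{1-p}\sum_t(\gamma_1/\gamma_0^p)^t=o(1)$. $\square$

Taking $p=2$ costs a factor of two, but it gives a guarantee from every start. It also lets us analyze a variant without self-feedback. In the *borrowed* E-step, node $i$ draws a fresh uniform node $j(i,t)$ and computes $g_i^t=F_i(y^t_{j(i,t)})$. The other steps are unchanged.

**Theorem 2.** *Suppose that $\tau\ge(2+\varepsilon)\tau^*$, or that the E-step is borrowed and $\tau$ exceeds a sufficiently large constant. Then from every start, almost surely, $\max_i|e_i^t|\to0$, the values $\mathcal L(\theta(\bar y^t))$ converge, and every limit point of $\bar y^t$ is a fixed point of centralized EM.*

*Proof.* In the first case (4) holds with $p=2$ and $\kappa=o(1)$. In the second, redefine $a_t^2=\frac1n\sum_i(|e_i^t|^2+L_i^2|e^t_{j(i,t)}|^2)$. Its mean over the draws $j(i,t)$ is at most $C\|e^t\|_2^2$. So by Lemma 2(c), (4) holds with $p=2$ and $\kappa=e^{-\tau/2}$.

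Write $\theta^t=\theta(\bar y^t)$. Strong convexity gives

$$\langle\theta^{t+1}-\theta^t,\bar y^{t+1}\rangle-A(\theta^{t+1})+A(\theta^t)\ge\tfrac\mu2D_{t+1}^2 .$$

Since $B$ is convex and $|\bar y^{t+1}-\nabla B(\theta^t)|\le Ca_t$, it follows that

$$\mathcal L(\theta^{t+1})-\mathcal L(\theta^t)\ge\tfrac\mu4D_{t+1}^2-Ca_t^2 . \tag{5}$$

Sum up to any finite time. As $\mathcal L$ is bounded on $\Theta$, (5) gives $\sum E\,D_t^2\le C+C\sum E\,a_t^2$, while (4) gives $\sum E\,a_t^2\le C\kappa\sum E(a_t^2+D_t^2)$. For small $\kappa$ both sums stay bounded, so $\sum_t(a_t^2+D_t^2)<\infty$ almost surely. The first two claims follow, using (5). The third follows from $|\bar y^{t+1}-M(\bar y^{t+1})|\le C(a_t+D_{t+1})$. $\square$

## 5 Instability below the threshold

Let $r=(\log n)^{-5}$. We call node $i$ *bad* at iteration $t$ if $|y_i^t-y^*|>r$. An iteration is *noisy* if more than $n^{1-\varepsilon}$ nodes are bad.

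**Theorem 3.** *Let $k=2$, and let $\Sigma_1-\Sigma_2$ have a positive and a negative eigenvalue. Suppose that $1\le\tau\le(1-\varepsilon)\tau^*$ and $|y^0-y^*|>r$. Then with probability at least $1-\exp(-n^c)$, every $\lceil\log n\rceil$ consecutive iterations among the first $\exp(n^c)$ include a noisy one.*

For comparison, under Theorem 1 no node is ever bad after $O(\log n)$ iterations.

Errors from different sources could cancel. We avoid this difficulty by comparing two runs that differ at a single node. We show that their difference becomes large, so that at least one of them has a large error.

### 5.1 Amplification at one node

Put $\psi_i=(\phi_i,-\phi_i)$. Let $q_i(y)$ be the responsibility of the first component, which is the logistic function of $\langle\theta(y),\psi_i\rangle$. Then $F_i(y)-F_i(y')=(q_i(y)-q_i(y'))\psi_i$. The two halves of every $y_i^t$ and $v_i^t$ sum to $\bar\phi$, so all differences below have the form $(w,-w)$.

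Let $\Lambda=(\log n)^{2-\varepsilon}$. We call node $i$ *sensitive to* $\delta$ if

$$\langle\nabla q_i(y^*),\psi_i\rangle\ge\Lambda\quad\text{and}\quad|\langle\nabla q_i(y^*),\delta\rangle|\ge|\delta|/\log^2n .$$

**Lemma 4.** *Uniformly in $\delta=(w,-w)\ne0$, there are $n^{1-o(1)}$ nodes sensitive to $\delta$.*

*Proof.* We have $\nabla q_i(y^*)=q_i(1-q_i)\Gamma\psi_i$, where $\Gamma=\nabla^2A(\theta(y^*))^{-1}$ has eigenvalues in $[c,C]$. The log-odds at $y^*$ is a quadratic polynomial in $x$. Its leading form tends to $(\Sigma_2^{-1}-\Sigma_1^{-1})/2$, which is indefinite. So it vanishes at some $x_0$ with $|x_0|=R$, and it is bounded by $C$ within distance $1/R$ of $x_0$. Data points in this ball have $q_i(1-q_i)\ge c$ and $|\psi_i|^2\ge cR^4$, which gives the first condition.

Write $\Gamma\delta=(w_1,w_2)$. Then $\langle w_1-w_2,w\rangle=\langle\Gamma\delta,\delta\rangle\ge c|\delta|^2$. So the polynomial $P(x)=\langle w_1-w_2,\phi(x)\rangle$ has coefficient norm at least $c|\delta|$. The polynomial $z\mapsto P(x_0+z/R)$ then has coefficient norm at least $cR^{-4}|\delta|$. By compactness, a quadratic of unit coefficient norm has absolute value at least $c$ on some ball of radius $c$ inside the unit ball. Hence $|P|\ge cR^{-4}|\delta|$ on a sub-ball of radius $c/R$. Since $\langle\Gamma\psi_i,\delta\rangle=P(x_i)$ and $R^4=o(\log^2n)$, data points there satisfy the second condition as well. Lemma 1(c) counts them. $\square$

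**Lemma 5.** *Consider two runs in which node $i$ is not bad during $l+1$ consecutive iterations. Let $\delta^j$ and $\Delta q^j$, $0\le j\le l$, be the differences of its estimates and responsibilities, and put $\Delta q^{-1}=0$. Suppose that $i$ is sensitive to $\delta^0$ and that*

$$\delta^{j+1}=w_j\left[\delta^j+(\Delta q^j-\Delta q^{j-1})\psi_i\right] \tag{6}$$

*for $j<l$, with scalars $w_j$ satisfying $w_j\Lambda/3\ge G\ge3$. Then $G^l|\delta^0|\le1$.*

*Proof.* Assume $\delta^0\neq0$ and let $z_j=\langle\nabla q_i(y^*),\delta^j\rangle$. We show inductively that $|\delta^j|\le|z_j|\log^2n$ and $|\Delta q^{j-1}|\le|z_j|/2$. Both hold for $j=0$.

Near $y^*$ the Hessian of $q_i$ is $O(\log^2n)$. So $|\Delta q^j-z_j|\le Cr|\delta^j|\log^2n=o(|z_j|)$, and $(\Delta q^j-\Delta q^{j-1})/z_j\in[1/3,2]$. By (6),

$$|z_{j+1}|\ge w_j\Lambda|z_j|/3\ge G|z_j|,\qquad|\delta^{j+1}|\le w_j|z_j|(\log^2n+C\log n)\le|z_{j+1}|\log^2n .$$

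This continues the induction. Thus $G^l|\delta^0|\le|z_l|\log^2n\le Cr\log^3n\le1$. $\square$

### 5.2 Counting routes

A difference must first spread, losing amplitude, until it finds a sensitive node that is about to be seldom contacted. We now check that the later gain outweighs this loss.

Let $h_0=\tau+\lfloor\tau/2\rfloor$ and $G=2^{-h_0}\Lambda/3$. Let $\rho$ be the probability that a given node takes part in at most $h_0$ exchanges in an M-step. The node is contacted by others a $\mathrm{Bin}((n-1)\tau,1/n)$ number of times, so Stirling's formula gives $\rho\ge(c/\tau)(2/e)^{\tau/2}$. Therefore

$$\rho G\ge(c/\tau)\Lambda\lambda^\tau\ge(\log n)^{\varepsilon/2}\ge G^{\varepsilon/4}. \tag{7}$$

This is where the value of $\tau^*$ is used.

Choose a constant $K_1$ such that at least 95% of the nodes have $1+L_i/\mu\le K_1$, and call these nodes *tame*. For an integer $h_1$, a *hop* is a path through one M-step that has at most $h_1$ exchanges and ends away from its starting node. Let $\nu$ be the expected number of hops from a given node, and let $Q=K_12^{h_1}$. We claim that there are $h_1\in[\tau,C\tau]$ and constants $0<\alpha<\beta\le1$ with

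$$\rho\ge G^{-\alpha},\qquad0.9\,\nu\ge Q^\beta . \tag{8}$$

Suppose first that $\tau\ge\tau_1$, a large constant. A fair token started at a uniform node stays uniform given the schedule, so it makes at most $2\tau$ exchanges on average. By symmetry the same holds from any node. It makes at least one exchange per cycle with probability $1-o(1)$, and it ends at its start with probability at most $\lambda_n^\tau+1/n$. So with probability at least $1/4$ it ends elsewhere after between $\tau$ and $4\tau$ exchanges. Some value $h_1$ in this range carries probability at least $1/(16\tau)$, whence $\nu\ge2^{h_1}/(16\tau)$. With (7), this gives (8) for $\alpha=1-\varepsilon/4$ and $\beta=1-\varepsilon/8$.

Suppose next that $\tau<\tau_1$. Choose a constant $h_1\ge\tau_1$ such that, with probability at least $0.99$, a cone over one M-step has no collision and at most $h_1$ nodes. On this event every other node of the cone is the end of a hop. A node has at least one partner with probability $1-o(1)$, and at least two with probability at least $1-1/e-o(1)$. Hence $\nu\ge3/2$. Now $Q$ and $1/\rho$ are bounded and $G\to\infty$, so (8) holds with a small $\beta$ and $\alpha=\beta/2$.

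For a small constant $\xi>0$, let $m$ and $l$ be the least integers with $Q^m\ge n^\xi$ and $G^l\ge n^{\xi(\alpha+\beta)/(2\alpha)}$. Put $\zeta=\xi(\beta-\alpha)/6$. Both $Q$ and $G$ lie between $2^{c\tau}$ and $(\log n)^C$. Hence $m\to\infty$ and

$$G^lQ^{-m}\ge n^c,\qquad(0.9\,\nu)^m\rho^l\ge n^{3\zeta-o(1)} . \tag{9}$$

Moreover $H=\tau(m+l)\le C\xi\log n$, with $C$ independent of $\xi$. Fix $\xi$ so small that

$$H\le\tfrac12\log n,\qquad K^H\le n^{\varepsilon/4},\qquad Q^m\le n^{\varepsilon/4}. \tag{10}$$

### 5.3 Regeneration of errors

Let $r'=(\log n)^{-8}$. We call a vector $v$ *split* if there are sets of nodes $\mathcal A,\mathcal B$ with $|\mathcal A|=\lceil n^{1-\varepsilon-\zeta}\rceil$ and $|\mathcal B|\ge n/2$, such that $|v_i-v_j|\ge r'$ for all $i\in\mathcal A$ and $j\in\mathcal B$.

**Lemma 6.** *Given any past in which $v^t$ is split, one of the iterations $t+m,\dots,t+m+l$ is noisy with probability at least $1-\exp(-n^{1/10})$.*

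*Proof.* Let $Z$ be the number of nodes that are bad in at least one of these iterations. We bound $E\,Z$ from below and then show concentration.

*Random labels.* The law of the schedule is invariant under renaming the nodes. So we may draw the next $H$ cycles on *positions* $1,\dots,n$, and then assign the nodes, with their states $(x_i,v_i^t,g_i^t)$, to the positions by a uniform bijection. We call the node assigned to a position its *label*. Then $E\,Z/n$ is the probability of the event $\mathcal E$ that position 1 is bad in one of the stated iterations. This event depends only on the schedule and on the labels in the backward cone of position 1 from the final time.

Call the schedule *good* if this cone has no collision and at most $n^{\varepsilon/2}$ members. By Lemma 2(a) and (10), this fails with probability at most $n^{-4/5}$. On a good schedule we may take the labels in the cone to be independent and uniform, at a cost of at most $n^{\varepsilon-1}$ in probability.

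*Routes.* A *route* is a path that makes $m$ hops $j_0\to j_1\to\dots\to j_m=1$ and then stays at position 1 for $l$ M-steps, with at most $h_0$ exchanges in each. By independence and symmetry, the number $X$ of routes has mean $\nu^m\rho^l$. The weights of the paths into a position sum to one, so $X\le2^{h_1m}\le n^{\varepsilon/4}$. Consequently

$$E[X;\text{ good}]\ge\tfrac12\nu^m\rho^l . \tag{11}$$

*Two runs.* Fix a good schedule and a route. The route is the only path from $j_0$ at the initial time to position 1 at the final time. In particular $j_0,\dots,j_m$ are distinct, and different routes start at different positions. Let $\omega$ be the labeling, and obtain $\omega'$ by redrawing the label of $j_0$. By uniqueness of the path, the two runs agree at every position and time of the backward cone that is not on the route.

It follows that each exchange on the route exactly halves the difference between the runs. At $j_1,\dots,j_m$ the cached statistic $g$ is the same in both runs when the route arrives, since it was computed off the route. So the correction at each of $j_1,\dots,j_{m-1}$ turns a difference $\delta$ into $\delta+\Delta F$. Let $\delta^0$ be the difference at position 1 after the last hop. It does not depend on the label of position 1. Otherwise a path from position 1 would lead to $j_{m-1}$ and back, and the cone would have a collision.

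Let $\mathcal R$ be the event that:

- $\omega_{j_0}\in\mathcal A$, no other label of $\omega$ in the cone is in $\mathcal A$, and $\omega'_{j_0}\in\mathcal B$;
- the labels of $j_1,\dots,j_{m-1}$ are tame;
- the label of position 1 is sensitive to $\delta^0$.

Draw the label of position 1 last. Since $n^{\varepsilon/2}|\mathcal A|/n=o(1)$, Lemma 4 gives

$$P[\mathcal R]\ge0.9^m\,n^{-\varepsilon-\zeta-o(1)} . \tag{12}$$

On $\mathcal R$, inequality (2) gives $|\delta^0|\ge Q^{-m}r'$, so $G^l|\delta^0|>1$ by (9). During the last $l$ M-steps the difference obeys (6) with $w_j\ge2^{-h_0}$. By Lemma 5, at least one of $\omega,\omega'$ belongs to $\mathcal E$.

*Summing over routes.* For different routes the events $\mathcal R$ are disjoint, since they put the only $\mathcal A$-label at different positions. Hence $\sum P[\mathcal R,\ \omega\in\mathcal E]\le P[\mathcal E]$. Also, $\omega'$ has the law of $\omega$ and is independent of $\omega_{j_0}$. Hence

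$$\sum P[\mathcal R,\ \omega'\in\mathcal E]\le X\,\frac{|\mathcal A|}n\,P[\mathcal E]\le P[\mathcal E].$$

So on a good schedule $2P[\mathcal E]\ge\sum P[\mathcal R]$. Averaging over schedules and using (9), (11) and (12), we obtain

$$E\,Z\ge n\left(n^{-\varepsilon+2\zeta-o(1)}-n^{\varepsilon-1}\right)\ge n^{1-\varepsilon+\zeta}.$$

*Concentration.* The schedule is generated by $nH$ independent inputs, each consisting of a uniform time within a cycle and a partner. Redrawing one input can affect only the cones of the initiator and its two possible partners, taken in the schedule with that contact deleted. The size of each of these cones is stochastically dominated by the variable $N$ of Lemma 2(a). So the Doob martingale differences $Y_j$ of $Z$ satisfy $\|Y_j\|_{L^p}\le Cp\,n^{\varepsilon/4}$ for all $p\ge2$.

Burkholder's inequality [13], combined with Minkowski's, states that $\|\sum_jY_j\|_{L^p}\le(p-1)(\sum_j\|Y_j\|_{L^p}^2)^{1/2}$. With $p=n^{1/10}$ this gives $\|Z-E\,Z\|_{L^p}\le n^{3/4}$. Hence, with probability at least $1-e^{-p}$, we have $Z\ge E\,Z/2>(l+1)n^{1-\varepsilon}$. In that case one of the $l+1$ iterations is noisy. $\square$

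It remains to show that noise cannot end without producing a split vector. Put $v_i^{-1}=y^0$. This vector is constant and therefore not split.

**Lemma 7.** *For each $t\ge0$, the following holds with probability at least $1-\exp(-n^c)$. If iteration $t$ is noisy and iteration $t+1$ is not, then $v^{t-1}$ or $v^t$ is split.*

*Proof.* We have $e^t=\sum_{j<t}(W_{t-1}\cdots W_j-\Pi)u^j$ and $|u_i^j|\le C\log n$. The terms with $t-j\le n^{\zeta/4}$ contribute at most $Cn^{\zeta/4}\log n$ at any node. By Lemma 2(c), the largest entry of the sum of the other terms has mean at most $\exp(-cn^{\zeta/4})$. So with the stated probability, all entries of $v^{t-1}$ and $v^t$ have norm at most $n^{\zeta/2}$.

Assume this, and suppose that neither vector is split. For $j\in\{t-1,t\}$ let $\tilde v^j$ be a coordinatewise median of $v^j$. All but $Cn^{1-\varepsilon-\zeta}$ entries lie within $Cr'$ of it, so

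$$\sum_i\left(|v_i^j-\tilde v^j|-Cr'\right)_+\le Cn^{1-\varepsilon-\zeta/2}.$$

By convexity the same holds with $y^{j+1}$ in place of $v^j$. Thus $v_i^j$ and $y_i^{j+1}$ are within $O(r')$ of $\tilde v^j$, both on average and for all but $o(n^{1-\varepsilon})$ nodes. If $t$ is noisy and $t+1$ is not, it follows that

$$|\tilde v^{t-1}-y^*|\ge r/2,\qquad|\tilde v^t-y^*|\le2r . \tag{13}$$

Each $v_i^t-y_i^t$ is a scalar multiple of $\psi_i$, and for all but $o(n)$ nodes it is within $O(r')$ of $\tilde v^t-\tilde v^{t-1}$. Choose one such node in each unit ball of Lemma 1(c). The lines spanned by their vectors $\psi_i$ meet at an angle of at least $c$, so $|\tilde v^t-\tilde v^{t-1}|=O(r')$. In particular $\tilde v^{t-1}\in U$. Furthermore, by (1),

$$\tilde v^t=\bar g^t+O(r')=M(\tilde v^{t-1})+O(r'\log^2n).$$

Hence $|M(\tilde v^{t-1})-\tilde v^{t-1}|=o(r)$. Since $M$ contracts on $U$, this forces $|\tilde v^{t-1}-y^*|=o(r)$, contrary to (13). $\square$

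*Proof of Theorem 3.* For small enough $c$, a union bound shows that the implications in Lemmas 6 and 7 hold for all $t\le\exp(n^c)$ with probability at least $1-\exp(-n^c)$. Iteration 0 is noisy. If $t$ is noisy, then either $t+1$ is noisy, or one of $v^{t-1},v^t$ is split. In the second case some iteration between $t-1+m$ and $t+m+l$ is noisy. Since $m\ge2$ and $m+l\le\frac12\log n$, the theorem follows. $\square$

## 6 Summary and extensions

Partial Newscast EM needs $(2+o(1))\log\log n/\log(2\sqrt e)$ gossip cycles per E-step. This number is sufficient for every mixture of distinct Gaussians, and it is necessary for every two-component mixture whose covariances are not ordered. It is set by the product of the largest local amplification and the expected weight that a node keeps on its own value. One additional message per node and iteration, which supplies a random peer's estimate to the E-step, reduces the number of cycles to a constant.

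Several questions remain. Theorem 3 covers $\exp(n^c)$ iterations, and we have not shown that the errors recur forever. Our lower bound uses an unbounded boundary between two components, so it does not cover ordered covariances, where the threshold may be smaller. Between $\tau^*$ and $2\tau^*$ we prove convergence only from the basin of the true mixture. The results are asymptotic, and at practical network sizes lower-order terms can matter as much as $\log\log n$. Finally, the cache-based protocol of [3] spreads contacts more evenly than uniform Newscast. Seldom-contacted nodes should then be rarer, so we expect its threshold to have a smaller constant.
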